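# Monotonicity Does Not Make Population-Dependent Policies Learnable: Sharp Lower Bounds for First-Order Methods in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract**
A non-stationary mean-field equilibrium has a compact description as a policy that feeds back the current mean field. Best-response learning of such policies has been analyzed under contraction assumptions. For policies that ignore the mean field, monotonicity is known to replace contraction. We prove that it cannot do so for population-dependent policies, whichever first-order method is used. The methods may have unlimited memory and may choose their step sizes with full knowledge of the game. For every multi-population linear–quadratic mean-field game, we determine the optimal rate at which such methods learn a time-varying drift. For an open set of games, which includes networks of triple integrators, exploitability stays above a positive constant forever. For time-invariant linear policies and $L$ populations, the worst-case local complexity is $\Theta(L^2)$ rounds, even on networks of bounded degree. Finally, we construct a finite-state, Lasry–Lions monotone potential game in which no first-order method is both stable and convergent at the equilibrium policy.

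**Keywords** Mean-field games · Multi-agent reinforcement learning · Population-dependent policies · Lower bounds · Spectral factorization

## 1 Introduction

Mean-field games make learning in large populations tractable by replacing the other agents with their distribution. In a non-stationary equilibrium this distribution moves, so the unknown is an infinite trajectory. A natural remedy is to learn a policy that depends on the current mean field, together with the law of motion that it induces. Zaman, Miehling and Başar [24] do this for linear–quadratic mean-field games (LQ-MFGs) with many populations on a network. Their algorithm repeatedly best responds to the current law of motion, learning first its linear part and then its drift. The same idea underlies master policies in reinforcement learning [19, 21] and the Krusell–Smith method in macroeconomics [10].

The analysis in [24] requires the update to be a contraction. There is good reason to expect this requirement to be removable. The games in question have a convex potential, and in monotone games averaging and mirror descent are known to succeed where plain best response fails [17, 18]. One would therefore expect a better outer loop to converge in every such game, in a number of rounds that does not grow with the network.

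We show that both expectations are false. When agents respond to a fixed trajectory, learning is governed by the Hessian of the potential, which is a positive operator. When they respond to a law of motion, it is governed by one of the two *spectral factors* of that Hessian, suitably preconditioned. A spectral factor is invertible, but positivity does not restrict its phase. Its values can surround the origin, and then no combination of past updates removes the error.

### 1.1 Contribution

We call a method *first-order* if it moves the policy within the span of past best-response residuals. Our results are the following.

1. *The optimal rate in every game*: We attach a rational matrix function to each multi-population LQ-MFG. Its spectrum determines the best rate at which first-order methods learn a time-varying drift. Linear convergence is possible exactly when this spectrum does not enclose the origin (Theorem 1).
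2. *Natural games in which every method fails*: For networks of triple integrators, and all nearby games, exploitability stays bounded away from zero. Dynamics of order three are needed for this among identical single-input populations on regular scalar-weighted networks (Theorem 2).
3. *A tight bound in the number of populations*: Reducing the error in the linear part by a fixed factor can require $L^2/8$ rounds. In every game, $O(L^2)$ rounds suffice locally (Theorem 3).
4. *Impossibility in finite-state games*: For every discount factor there is a two-action, Lasry–Lions monotone potential game with initial policies arbitrarily near equilibrium that no first-order method can improve without leaving a fixed neighborhood of equilibrium. A local version covers nonlinear updates such as softmax mirror descent (Theorem 4).

### 1.2 Related Work

Our model and update operator come from [24] and its single-population predecessor [23]. Contraction conditions for multi-population games are refined in [2], and Cui and Koeppl [6] show that contraction often fails. Under monotonicity, convergence is known for fictitious play [18], mirror descent [17], and more recent schemes [3, 4]. Plank and Zhang [20] analyze policy gradient in finite-horizon linear–quadratic network games. These works use policies that do not feed back the mean field. Master fictitious play [19] does use such policies, but it averages a separate trajectory for each training distribution. Population-aware mirror descent [21] updates the policy itself, and has been studied experimentally over finite horizons. Zhu and Gao [25] solve the Riccati equations of a network game from data, which is not a first-order method in our sense.

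Instability of particular learning rules is known. The map from a perceived to an actual law of motion is studied by Marcet and Sargent [13], and a unique equilibrium can be unstable under the associated dynamics [5]; see also [8]. Policy gradient can fail in general-sum linear–quadratic games [14], and non-monotone mean-field games can be computationally hard [22]. To our knowledge, no lower bound against all first-order methods was known for population-dependent policies in monotone games.

Our proofs use classical tools. The span model is that of Nesterov [15]. The link between polynomial approximation and optimal iteration rates is developed in [7, 16], and stagnation of Krylov methods is well understood [9]. What is new is the identification of the relevant operator, and the proof that monotone games realize its worst cases.

### 1.3 Outline

Section 2 describes the model and the class of methods. Section 3 treats linear–quadratic games and Sect. 4 treats finite-state games. Section 5 concludes. The proofs are in the Appendix.

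### 1.4 Notation

Superscripts $l,l'$ index populations, and $(k)$ indexes rounds. We write $\|x\|_M^2=x^\top Mx$, and $\mathrm i$ for the imaginary unit. A matrix is *stable* if its spectral radius is below one. The set $\mathcal P_k$ consists of the real polynomials $\psi$ of degree at most $k$ with $\psi(0)=1$. For a power series $\Psi(\zeta)=\sum_{j\ge0}\Psi_j\zeta^j$ with summable coefficients and a bounded sequence $g$, we put $(\Psi(\sigma)g)_t=\sum_j\Psi_jg_{t+j}$. A compact set $\mathcal S\subset\mathbb C\setminus\{0\}$ *encloses the origin* if $0$ lies in a bounded component of $\mathbb C\setminus\mathcal S$.

## 2 Preliminaries: Population-Dependent Policies in Linear–Quadratic Mean-Field Games

We use the model of [24], except that the formation offsets may vary in time. The generic agent of population $l\in\{1,\dots,L\}$ has a state in $\mathbb R^m$, a control in $\mathbb R^p$, and dynamics

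$$Z^l_{t+1}=A^lZ^l_t+B^lU^l_t+W^l_t,$$

with independent centered Gaussian noise. Given a bounded mean-field trajectory $z_t=(z^1_t,\dots,z^L_t)$, it minimizes the long-run average of

$$\|Z^l_t\|^2_{Q^l}+\|U^l_t\|^2_{R^l}+\sum_{l'}\|Z^l_t-z^{l'}_t-\beta^{ll'}_t\|^2_{C^{ll'}}.$$

Here $Q^l\ge0$, $R^l>0$ and $C^{ll'}=C^{l'l}\ge0$. The offsets are bounded, with $\beta^{ll}_t=0$. Each $(A^l,B^l)$ is controllable, each $(A^l,(Q^l)^{1/2})$ is observable, and each $B^l$ has full column rank.

Let $A,B,Q,R$ be the corresponding block-diagonal matrices, and put

$$C=[C^{ll'}],\qquad D=\operatorname{diag}\Big(\sum_{l'}C^{ll'}\Big),\qquad b^l_t=\sum_{l'}C^{ll'}\beta^{ll'}_t .$$

The matrix $D-C$ is a graph Laplacian, so $Q+D-C\ge Q$. This is the state weight of the convex potential of the game.

Let $P$ and $P_*$ be the stabilizing Riccati solutions for $(A,B,R)$ with state weights $Q+D$ and $Q+D-C$, respectively. They exist and depend continuously on the data [11]. Define

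$$\Gamma=R+B^\top PB,\qquad K=\Gamma^{-1}B^\top PA,\qquad H=A-BK,$$

and define $\Gamma_*$, $K_*$ and $F_*=A-BK_*$ from $P_*$ in the same way. As in [24], the best response to $z$ is the tracking controller

$$U_t=-KZ_t+\Gamma^{-1}B^\top\sum_{j\ge0}(H^\top)^j(Cz_{t+1+j}+b_{t+1+j}).\tag{1}$$

The gain $K$ does not depend on the mean field, and we give it to the learner for free. A *population-dependent policy* $\phi=(\phi_t)$ prescribes $U_t=-K(Z_t-z_t)+\phi_t(z_t)$. It induces the law of motion $z_{t+1}=Az_t+B\phi_t(z_t)$, whose trajectories we require to be bounded. By (1), the best response to this law is the policy

$$(\mathbb T\phi)_t(z)=-Kz+\Gamma^{-1}B^\top\sum_{j\ge0}(H^\top)^j(Cz_{t+1+j}+b_{t+1+j}),\tag{2}$$

where $z_t=z$ and the later states follow $\phi$. On time-invariant affine policies, $\mathbb T$ is the mean-field update of [24].

The *residual* of $\phi$ is $g=\mathbb T\phi-\phi$, and an *equilibrium policy* is one with zero residual. Completing squares shows that an agent's action-value function equals the squared $\Gamma$-distance from (1), plus terms free of the action. Thus $g$ is also the direction of policy improvement. The *exploitability* of $\phi$ is its long-run average excess cost over the best response, summed over populations. It equals

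$$\mathcal E(\phi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\|g_t(z_t)\|_\Gamma^2.\tag{3}$$

**Definition 1** A *first-order method* is a sequence of policies $\phi^{(k)}$, with residuals $g^{(k)}$, such that

$$\phi^{(k)}\in\phi^{(0)}+\operatorname{span}_{\mathbb R}\{g^{(0)},\dots,g^{(k-1)}\}\quad\text{for all }k\ge1 .$$

The coefficients may depend on the game and on the whole run. The class contains policy iteration, averaging of policies or laws of motion, momentum, optimistic and extragradient steps, and Anderson acceleration [1]. It contains natural policy gradient when $\Gamma$ is a multiple of the identity. Residuals are exact, so our bounds do not come from sampling error.

For comparison, best response on *trajectories* always converges, by the classical argument for Jacobi iteration. Let two forecasts differ by a square-summable sequence $d$, and let the mean responses differ by $(x,u)$. With norms summed over time, optimality and the Cauchy–Schwarz inequality give

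$$\|x\|^2_{Q+D}+\|u\|_R^2=\langle x,Cd\rangle\le\|x\|_D\|d\|_D .$$

Observability gives $\|x\|_D^2\le\kappa(\|x\|_Q^2+\|u\|^2_R)$ for some $\kappa<\infty$. Hence

$$\|x\|_D\le\frac{\kappa}{1+\kappa}\|d\|_D.\tag{4}$$

The response kernel decays exponentially, so truncation extends (4) to long-run mean squares of bounded sequences. The obstructions below are therefore caused by feeding back the mean field.

## 3 First-Order Learning in Linear–Quadratic Mean-Field Games

### 3.1 The Symbol of a Game

Let $\Delta=P-P_*$. We define the *symbol* of the game and a forcing sequence by

$$\Theta(\zeta)=I-\Gamma^{-1}B^\top(I-\zeta H^\top)^{-1}\Delta B,\qquad f_t=\Gamma^{-1}B^\top\sum_{j\ge0}(H^\top)^jb_{t+1+j}.$$

The symbol is holomorphic near the closed unit disc. It describes the residual exactly, without linearization.

**Proposition 1** *Let $(z_t)$ be a trajectory of a policy $\phi$, and let $e_t=\phi_t(z_t)+K_*z_t$. Then*

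$$g_t(z_t)=f_t-(\Theta(\sigma)e)_t.\tag{5}$$

*Moreover,*

$$\det\Theta(\zeta)=\frac{\det\Gamma_*}{\det\Gamma}\cdot\frac{\det(I-\zeta F_*)}{\det(I-\zeta H)}.\tag{6}$$

By (6), $\Theta$ is invertible on the closed disc. Hence $\phi^*_t(z)=-K_*z+(\Theta^{-1}(\sigma)f)_t$ is an equilibrium policy, and the compact sets

$$\mathcal S_r=\bigcup_{|\zeta|\le r}\operatorname{spec}\Theta(\zeta),\qquad 0<r\le1,$$

do not contain the origin. They may nevertheless enclose it.

### 3.2 Learning the Affine Terms

Suppose that the linear part has been learned exactly, so that $\phi^{(0)}_t(z)=-K_*z+h_t$ with $h$ bounded. This corresponds to the start of the second stage in [24]. The initial residual is the sequence $g^{(0)}=f-\Theta(\sigma)h$. We call it *persistently exciting* if there is $a>0$ such that

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|(\Psi(\sigma)g^{(0)})_t\|^2\ge a\sum_j\|\Psi_j\|_F^2\tag{7}$$

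for every real matrix series $\Psi$ with summable coefficients.

This holds almost surely in two basic cases:

- The initial drift is zero, and the $b_t$ are bounded and i.i.d. with nonsingular covariance.
- The offsets are constant, as in [24], and the $h_t$ are bounded and i.i.d. with nonsingular covariance.

In both cases the random sequence is drawn once, before play. The residual is a constant plus white noise passed through a filter of full row rank on the unit circle. Thus (7) follows from the strong law of large numbers for the empirical autocovariances of the noise.

Define

$$\eta_k=\inf_{\psi\in\mathcal P_k}\max_{\mathcal S_1}|\psi|,\qquad \eta=\lim_{k\to\infty}\eta_k^{1/k}=\inf_k\eta_k^{1/k}.$$

The limit exists because $(\eta_k)$ is submultiplicative.

**Theorem 1** *Let $g^{(0)}$ be persistently exciting, and let $\mathcal E_k$ be the infimum of $\mathcal E(\phi^{(k)})$ over all first-order methods started at $\phi^{(0)}$.*

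1. *We have $\lim_k\mathcal E_k^{1/k}=\eta^2$. Moreover, $\eta<1$ if and only if $\mathcal S_1$ does not enclose the origin.*
2. *If $\mathcal S_r$ encloses the origin for some $r<1$, then $\mathcal E_k\ge a\,\lambda_{\min}(\Gamma)(1-r^2)$ for every $k$.*

This replaces contraction by a necessary and sufficient condition. The next theorem shows that the condition fails in a standard model of formation control.

**Theorem 2** *Suppose that $p=1$, that all populations have the same data $(A_0,B_0,Q_0,R_0)$, and that $\sum_{l'}C^{ll'}=D_0$ for every $l$.*

1. *Let the agents be triple integrators, meaning that $m=3$ and all eigenvalues of $A_0$ equal one. Let $D_0>0$ and $Q_0=qI$. For all sufficiently small $q>0$, the set $\mathcal S_r$ encloses the origin for some $r<1$. The same is true of every game sufficiently close to such a game, including those with heterogeneous populations.*
2. *If $m\le2$ and all $C^{ll'}$ are nonnegative multiples of one matrix, then $\eta<1$.*

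Consider, for example, vehicles that control their jerk and care mainly about keeping a persistently varying formation. Best response on trajectories converges geometrically by (4). Yet no first-order method on population-dependent policies converges, even when it is given $F_*$.

### 3.3 Learning the Linear Terms

Now let $b=0$ and consider time-invariant linear policies $\phi^{(k)}(z)=(-K_*+X^{(k)})z$, as in the first stage of [24]. There are $mpL^2$ parameters. In the worst case, a first-order method needs a constant fraction of a round for each of them.

**Theorem 3**

1. *In every game there is a first-order method for which $\|X^{(d)}\|_F=O(\|X^{(0)}\|_F^2)$ as $X^{(0)}\to0$, where $d=mpL^2$.*
2. *For every $L$ divisible by four there is a game with $m=4$, $p=1$, $Q=I$ and $R=I$, on a connected network of degree at most five, whose data are bounded by an absolute constant and which has the following property. For every $\epsilon>0$ there is a stabilizing initial policy with $\|X^{(0)}\|_F=\epsilon$ from which every first-order method satisfies*

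$$\|X^{(k)}\|_F\ge\epsilon/16\qquad\text{for all }k<L^2/8 .$$

In these games the constant $\kappa$ in (4) does not depend on $L$. Passing from trajectories to laws of motion thus raises the number of rounds from $O(1)$ to $\Theta(L^2)$. The construction uses heterogeneous link weights, and so bears on the question in [24] of how heterogeneity affects convergence.

**Remark** In [24, Theorem 3 and Lemma 8], contractivity is deduced from two conditions $T_1,T_2<1$. As printed, these are too weak. Reading the inverse in $T_1$ as a Neumann series, the games of Theorem 3 have $T_1\to1/2$ and $T_2\to\sqrt{14}/4$ as the constant $c$ in the proof grows. The quantity $T_1$ omits the dependence on $j$ of the Lipschitz constant of $F\mapsto F^j$. We therefore read the hypothesis of [24] as contractivity itself.

## 4 First-Order Learning in Finite-State Monotone Games

We next turn to stationary policies in discounted finite-state games. Transitions do not depend on the population distribution $\mu$, and the cost is a regularizer plus the gradient of a convex function of $\mu$. Such a game is potential and Lasry–Lions monotone [12].

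Fix a discount factor $\gamma\in(0,1)$. The actions are $\pm1$, and we identify a mixed action with its mean $u\in[-1,1]$. An agent's state has three components:

- the list $x\in\{\pm1\}^{n+1}$ of its last $n+1$ actions, most recent first;
- a type $\tau\in\{0,1\}$ that never changes;
- a label $\ell\in\{1,\mathrm i,-1,-\mathrm i\}$ that is multiplied by $\mathrm i$ at each step.

Put $z=\mathbb E_\mu x$, $\omega=\pi\,\mathbb E_\mu\tau$ and $y=\mathbb E_\mu\ell$. The stage cost is

$$u^2+\frac{\partial V}{\partial\mu(x,\tau,\ell)},\qquad V(\mu)=z^\top M(\omega)z+c\,\omega^2.\tag{8}$$

Best responses in this game do not depend on the agent's own state, so we consider policies $\phi(\mu)\in[-1,1]$. A *master policy* generates an equilibrium from every initial distribution [19]. The residual $g(\mu)$ is minus one half of the derivative in $u$ of the action-value function of $\phi$, taken at $u=\phi(\mu)$.

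Let $\operatorname{clip}$ denote projection onto $[-1,1]$. A *clipped first-order method* takes $\phi^{(k+1)}$ to be the clipped sum of an affine combination of past policies and a linear combination of past residuals. More generally, a *pointwise rule* has the form

$$\phi^{(k+1)}(\mu)=G_k\big(\phi^{(0)}(\mu),\dots,\phi^{(k)}(\mu),g^{(0)}(\mu),\dots,g^{(k)}(\mu)\big).$$

Here $G_k$ is Borel with values in $[-1,1]$, is differentiable at $0$, and satisfies $G_k(u,\dots,u,0,\dots,0)=u$ for $u$ near $0$. An example is softmax mirror descent, $\phi\mapsto\tanh(\operatorname{artanh}\phi+\alpha g)$.

For $s\in(0,1]$, let $\mathcal E_s(\phi)$ be the discounted exploitability averaged over product initial distributions with $z=0$, with $\omega$ uniform on $[0,\pi]$, and with $y$ uniform on $\{s,\mathrm is\}$.

**Theorem 4** *For every $\gamma\in(0,1)$ one can choose $n$, $M(\cdot)$ and $c$ so that $V$ is convex and real analytic, and the equilibrium from every initial distribution is unique and generated by a master policy $\phi^*$. There is $\delta>0$ such that, for every $0<\epsilon\le\delta$, the initial policy $\phi^{(0)}=\operatorname{clip}(\phi^*+\epsilon\operatorname{Re}y)$ has the following properties.*

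1. *If a clipped first-order method satisfies $\sup_\mu|\phi^{(j)}-\phi^*|\le\delta$ for all $j\le k$, then*

$$\mathcal E_s(\phi^{(k)})\ge\mathcal E_s(\phi^{(0)})>0\qquad\text{for all }s\in(0,1].$$

2. *For every pointwise rule and every $k$, with no restriction on the iterates,*

$$\liminf_{s\downarrow0}\ \mathcal E_s(\phi^{(k)})/\mathcal E_s(\phi^{(0)})\ge1 .$$

The number $\delta$ is fixed while $\epsilon$ is arbitrary. Part 1 therefore says that $\phi^*$ is not asymptotically stable for any clipped first-order method.

## 5 Concluding Remarks and Future Directions

For population-dependent policies, monotonicity and a convex potential do not ensure that any first-order method converges. In linear–quadratic games the deciding object is the symbol $\Theta$. It gives the exact optimal rate for a time-varying drift, and it forces a quadratic number of rounds for the linear terms.

These are bounds on a class of methods, and they do not say that equilibria are hard to compute. They do not cover algorithms that identify the model, store trajectories, shift residuals in time, or use different coefficients at different times or population states. Theorems 3 and 4 concern particular initial policies, and Theorem 4 does not exclude convergence after a large excursion. It remains open whether game-independent, state-dependent step sizes can restore convergence in all monotone games. It would also be useful to know which structural properties of the dynamics, such as reversibility, keep the spectrum from enclosing the origin.

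## Appendix

### Proof of Proposition 1

*Proof* The two Riccati equations can be written as

$$P=Q+D+H^\top PA,\quad RK=B^\top PH,\qquad P_*=Q+D-C+A^\top P_*F_*,\quad RK_*=B^\top P_*F_*.$$

Substitute $A=F_*+BK_*$ in the equation for $P$ and $A=H+BK$ in the equation for $P_*$, and subtract. The terms $K^\top RK_*$ cancel, which gives the first identity below. The second follows from $\Gamma K=B^\top PA$ and $RK_*=B^\top P_*F_*$.

$$\Delta=C+H^\top\Delta F_*,\qquad \Gamma(K-K_*)=B^\top\Delta F_*.\tag{9}$$

Since $z_{t+1}=F_*z_t+Be_t$, the first identity gives $Cz_t=\Delta z_t-H^\top\Delta z_{t+1}+H^\top\Delta Be_t$. As $H$ is stable and $z$ is bounded, the sum in (2) telescopes:

$$\sum_{j\ge0}(H^\top)^jCz_{t+1+j}=\Delta F_*z_t+\sum_{j\ge0}(H^\top)^j\Delta Be_{t+j}.$$

Inserting this in (2) and using the second identity proves (5).

Let $N=B\Gamma^{-1}B^\top$. The second identity gives $H=(I-N\Delta)F_*$, and so

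$$I-\Delta N-\zeta H^\top=(I-\zeta F_*^\top)(I-\Delta N).$$

By Sylvester's determinant identity,

$$\det\Theta(\zeta)=\frac{\det(I-\Delta N-\zeta H^\top)}{\det(I-\zeta H^\top)},\qquad \det(I-\Delta N)=\det(\Gamma^{-1}\Gamma_*).$$

This proves (6). □

### Proof of Theorem 1

*Proof* By (5) and induction, every iterate has the form $-K_*z+h^{(k)}_t$, and

$$g^{(k)}=\Psi(\sigma)g^{(0)},\qquad \Psi=\psi(\Theta),\quad\psi\in\mathcal P_k.$$

Every $\psi\in\mathcal P_k$ occurs. Indeed, plain best response has residuals $(I-\Theta(\sigma))^jg^{(0)}$ for $j<k$, and the last step may combine these freely. By (3) and (7),

$$\mathcal E(\phi^{(k)})\ge a\,\lambda_{\min}(\Gamma)\sum_j\|\Psi_j\|_F^2.\tag{10}$$

**Part I: no convergence.** Suppose that $\mathcal S_r$ encloses the origin. The maximum principle gives $w\in\mathcal S_r$ with $|\psi(w)|\ge1$. Then $\psi(w)$ is an eigenvalue of $\Psi(\zeta)$ for some $|\zeta|\le r$. By the Cauchy–Schwarz inequality,

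$$1\le\|\Psi(\zeta)\|^2\le(1-r^2)^{-1}\sum_j\|\Psi_j\|_F^2 .$$

Together with (10), this proves the second statement.

**Part II: lower bound on the rate.** Let $\|\Psi\|_\infty$ be the maximum of the operator norm of $\Psi$ on the unit circle. By the maximum principle, $\|\Psi\|_\infty\ge\max_{\mathcal S_1}|\psi|\ge\eta_k$.

The function $\mathsf b(\zeta)=\det(\zeta I-H)/\det(I-\zeta H)$ has modulus one on the circle. Both $1/\mathsf b$ and $\Theta/\mathsf b$ are holomorphic on $|\zeta|\ge1$, including at infinity. Hence so is $\Psi/\mathsf b^k$, and $\|\Psi(\zeta)\|\le|\mathsf b(\zeta)|^k\|\Psi\|_\infty$ there.

It follows that $\|\Psi(\zeta)\|\le c_1\|\Psi\|_\infty$ for $|\zeta|\le1+c_2/k$, where the constants $c_i>0$ depend only on the game. Cauchy's estimate gives $\|\Psi'\|_\infty\le c_3k\|\Psi\|_\infty$. Thus $\|\Psi\|\ge\|\Psi\|_\infty/2$ on an arc of length $c_4/k$. Parseval's identity yields $\sum_j\|\Psi_j\|_F^2\ge c_5\eta_k^2/k$. By (10), $\liminf_k\mathcal E_k^{1/k}\ge\eta^2$.

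**Part III: upper bound on the rate.** Fix $d$ and $\rho>\eta_d$, and choose $\psi\in\mathcal P_d$ with $\max_{\mathcal S_1}|\psi|<\rho$. By continuity, $\psi(\Theta(\zeta))$ has spectral radius below $\rho$ on a closed disc of radius larger than one. Integrating its resolvent over the circle of radius $\rho$ gives $\|\psi(\Theta(\zeta))^j\|=O(\rho^j)$, uniformly on that disc.

By Cauchy's estimate, the norms of the Taylor coefficients of $\psi(\Theta)^j$ sum to $O(\rho^j)$. Since $g^{(0)}$ is bounded, $\mathcal E_k=O(\rho^{2\lfloor k/d\rfloor})$. Letting $\rho\downarrow\eta_d$ and then $d\to\infty$ gives $\limsup_k\mathcal E_k^{1/k}\le\eta^2$.

**Part IV: the criterion.** If $\mathcal S_1$ encloses the origin, then $\eta_k=1$ for all $k$ by the maximum principle. Otherwise, Runge's theorem gives a polynomial $v$ with $|1-wv(w)|<1$ on $\mathcal S_1$. Since $\mathcal S_1$ is symmetric under conjugation, we may replace the coefficients of $v$ by their real parts. Hence $\eta<1$. □

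### Proof of Theorem 2

**Lemma 1** *Let $\Theta$ be a holomorphic matrix function on the open unit disc. Let $\mathcal A\subset\mathbb C$ be a compact set that is disjoint from $\operatorname{spec}\Theta(0)$ and contained in $\bigcup_{|\zeta|<1}\operatorname{spec}\Theta(\zeta)$. Then there is $r<1$ such that $\mathcal A\subset\bigcup_{|\zeta|\le r}\operatorname{spec}\tilde\Theta(\zeta)$ for every holomorphic $\tilde\Theta$ uniformly close enough to $\Theta$.*

*Proof* Otherwise there are $\Theta_j\to\Theta$, $r_j\to1$ and $w_j\to w\in\mathcal A$ such that $\det(w_jI-\Theta_j)$ has no zero in $|\zeta|\le r_j$. By Hurwitz's theorem, $\det(wI-\Theta)$ either has no zero in the disc or vanishes identically. The hypotheses exclude both. □

*Proof of Theorem 2* **Part I: triple integrators.** The subspace on which all populations agree, and its orthogonal complement, decouple both Riccati equations. On this subspace $Q+D$ acts as $qI+D_0$, and $Q+D-C$ acts as $qI$. Let $H_q$ and $F_q$ be the corresponding $3\times3$ closed-loop matrices. By (6), applied to this block, one eigenvalue of $\Theta(\zeta)$ is a positive constant times

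$$u_q(\zeta)=\det(I-\zeta F_q)/\det(I-\zeta H_q).$$

Let $q\downarrow0$. Since $D_0>0$, the matrix $H_q$ tends to a stable matrix $H_0$. The Riccati solution for the weight $qI$ decreases to a limit $P_0$. Therefore $F_q\to F_0$, where

$$P_0=A_0^\top P_0F_0,\qquad F_0=A_0-B_0R_0^{-1}B_0^\top P_0F_0 .$$

Suppose that $F_0v=\lambda v$ with $v\ne0$ and $\lambda\ne1$. The first equation gives $(I-\lambda A_0^\top)P_0v=0$, so $P_0v=0$. The second then gives $A_0v=\lambda v$, which is impossible. Hence, uniformly on the disc,

$$u_q(\zeta)\to u_0(\zeta)=(1-\zeta)^3/\det(I-\zeta H_0).$$

Near $\zeta=1$ write $u_0=\xi^3$, where $\xi=(1-\zeta)\det(I-\zeta H_0)^{-1/3}$ and the root is positive at $\zeta=1$. The local inverse is $\zeta=1-c_0\xi+O(\xi^2)$ with $c_0>0$. For small $\xi\ne0$ with $|\arg\xi|\le\pi/3$,

$$|\zeta|^2\le1-c_0|\xi|+O(|\xi|^2)<1 .$$

Thus $u_0$ takes every sufficiently small nonzero value in the open disc.

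Apply Lemma 1 to $u_0$ and a small closed annulus centered at $0$. For small $q$, it follows that the eigenvalues of $\Theta(\zeta)$, $|\zeta|<1$, cover an annulus centered at $0$. Choose a concentric circle in this annulus that avoids $\operatorname{spec}\Theta(0)$, and apply Lemma 1 to $\Theta$. The circle lies in $\mathcal S_r$ for some $r<1$, for this game and all nearby games. Hence $\mathcal S_r$ encloses the origin.

**Part II: order at most two.** Write $C^{ll'}=c_{ll'}C_0$, and diagonalize the symmetric matrix $[c_{ll'}]$ orthogonally. This decouples both Riccati equations and makes $\Theta$ diagonal. The proof of (6) applies to each block. Each diagonal entry is therefore a positive multiple of $v_1/v_2$, where $v_1,v_2\in\mathcal P_2$ have no zeros in the closed disc.

A real polynomial $1+a_1\zeta+a_2\zeta^2$ has no such zeros exactly when $|a_1|-1<a_2<1$. This condition is convex, so $v_1+tv_2$ has no zero in the closed disc for any $t\ge0$. Hence $\mathcal S_1$ avoids $(-\infty,0]$ and does not enclose the origin. □

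### Proof of Theorem 3

The following lemma realizes a prescribed spectral factor. We include a discount factor for later use.

**Lemma 2** *Let $\gamma\in(0,1]$, and let $\chi(\zeta)=\sum_{j=0}^n\chi_j\zeta^j$ belong to $\mathcal P_n$. Suppose that $\alpha|\chi(\sqrt\gamma\,\xi)|^2>6n+7$ for $|\xi|=1$. Then there is a symmetric matrix $M\ge6I$ of order $n+1$, depending analytically on $(\alpha,\chi)$, with the following property. For every real sequence $(u_t)$, with $z_t=(u_{t-1},\dots,u_{t-n-1})$ and $e_t=\sum_j\chi_ju_{t-j}$,*

$$u_t+\sum_{j=1}^{n+1}\gamma^j(Mz_{t+j})_j=\alpha\sum_{j=0}^n\gamma^j\chi_je_{t+j}.\tag{11}$$

*If $\gamma=1$, then $\|M\|\le\alpha\max_{|\xi|=1}|\chi(\xi)|^2$.*

*Proof* By the Fejér–Riesz theorem, there are real $v_1,\dots,v_{n+1}$ such that

$$\alpha|\chi(\sqrt\gamma\,\xi)|^2-(6n+7)=\Big|\sum_jv_j\xi^{j-1}\Big|^2\qquad(|\xi|=1).$$

Take the factor that has no zeros in the disc and is positive at $0$. It is the exponential of the Herglotz integral of half the logarithm of the left side, so it depends analytically on the data.

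Put $M_{ij}=\gamma^{-(i+j)/2}(6\delta_{ij}+v_iv_j)$. Substituting $\xi=\sqrt\gamma\,\zeta$ gives the identity of Laurent polynomials

$$1+\sum_{i,j}\gamma^iM_{ij}\zeta^{i-j}=\alpha\chi(\gamma\zeta)\chi(1/\zeta).$$

Reading $\zeta$ as the forward shift gives (11). For $\gamma=1$, comparing constant terms bounds $\operatorname{tr}M$, and hence $\|M\|$. □

*Proof of Theorem 3* **Part I: upper bound.** By (5), the residual gain at $X$ is $-\mathcal JX+O(\|X\|^2)$, where $\mathcal JX=\sum_j\Theta_jXF_*^j$. Triangularizing $F_*$ shows that the eigenvalues of $\mathcal J$ are those of the matrices $\Theta(\lambda)$, $\lambda\in\operatorname{spec}F_*$. So $\mathcal J$ is invertible.

By the Cayley–Hamilton theorem, $\mathcal J^{-1}=\sum_{j<d}c_j(I-\mathcal J)^j$ with real $c_j$. Plain best response has residual gains $-\mathcal J(I-\mathcal J)^jX^{(0)}+O(\|X^{(0)}\|^2)$. Hence $\phi^{(d)}=\phi^{(0)}+\sum_{j<d}c_jg^{(j)}$ has the required accuracy.

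**Part II: the game.** Let $L=4N$. Each agent's state is the list of its last four controls, up to noise. Thus $A_0$ is the down-shift on $\mathbb R^4$ and $B_0$ is the first basis vector. For $1\le i\le N$ put

$$\omega_i=\frac{(2i-1)\pi}{2N},\qquad\lambda_i=\frac{10}9\Big(1-\tfrac12e^{\mathrm i\omega_i/3}\Big).$$

Then $|\lambda_i|\le\frac{10}9\cdot\frac{\sqrt3}2<0.97$.

Group the populations into $2N$ pairs, called $N$ *drivers* and $N$ *receivers*. Assign to each pair a matrix $M$ from Lemma 2, with $\gamma=1$ and $n=3$:

- Driver $i$ uses $\chi=(1-\lambda_i\zeta)(1-\bar\lambda_i\zeta)$ and $\alpha=\alpha_0$.
- Receiver $j\in\{0,\dots,N-1\}$ uses $\chi=(1-0.9\zeta)^3$ and $\alpha=2^{j/(2N)}\alpha_0$.

A large absolute constant $\alpha_0$ meets the hypothesis of the lemma, and all these matrices are bounded by an absolute constant.

Arrange the pairs in a row. Join each population to both members of each adjacent pair with weight $I$. Join the two members of a pair with weight $(M-(1+r)I)/2>0$, where $r\in\{2,4\}$ is their number of other neighbors. Finally, choose $C^{ll}\ge0$ so that $Q+D=cI$, with $c$ a large absolute constant.

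Pass to orthonormal coordinates given by the sum and the difference of each pair. The states $(x,-x)$ on one pair cancel at every neighboring population. Hence the symmetric matrix $Q+D-C$ leaves each difference mode invariant, and acts on it as that pair's matrix $M$. The difference modes therefore decouple from one another and from the sum modes.

Since $Q+D=cI$, each block of $P$ is $c\operatorname{diag}(4,3,2,1)$. Thus $K=0$, $H=A$ and $\Gamma=(1+4c)I$. On a difference mode with mean controls $u_t$, equations (2) and (11) give

$$g_t=-\frac{u_t+\sum_j(Mz_{t+j})_j}{1+4c}=-\frac{\alpha}{1+4c}(\chi(\sigma)e)_t.\tag{12}$$

The feedback law $e_t=0$ is stable and satisfies the first-order conditions of the convex regulator problem with weight $M$. It is therefore the equilibrium law on this mode.

**Part III: an invariant family of policies.** If driver $i$ has difference state $x\in\mathbb R^4$, put $y_i=x_1-\bar\lambda_ix_2$. Under its equilibrium law, $y_i$ is multiplied by $\lambda_i$ at each step.

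Consider policies that agree with equilibrium except on the receiver difference modes, where receiver $j$ has error $\sum_i\operatorname{Re}(\xi_{ji}y_i)$ with $\xi_{ji}\in\mathbb C$. Their closed-loop matrices are block triangular and stable. By (12), the residual has the same form, with coefficients

$$-\rho_je^{\mathrm i\omega_i}\xi_{ji},\qquad\rho_j=\frac{2^{j/(2N)}\alpha_0}{8(1+4c)}.$$

Every first-order method started in this family therefore stays in it, and

$$\xi^{(k)}_{ji}=\psi(\rho_je^{\mathrm i\omega_i})\,\xi^{(0)}_{ji}\qquad\text{for some }\psi\in\mathcal P_k.$$

**Part IV: a conserved quantity.** Let $k<2N^2=L^2/8$. The numbers $e^{\pm\mathrm i\omega_i}$ are the roots of $w^{2N}=-1$. Averaging over them removes every power that is not divisible by $2N$. Since $\rho_j^{2N}=2^j\rho_0^{2N}$,

$$\frac1N\sum_i\operatorname{Re}\psi(\rho_je^{\mathrm i\omega_i})=\tilde\psi(2^j)$$

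for a single polynomial $\tilde\psi\in\mathcal P_{N-1}$. Lagrange interpolation at these geometric nodes, as in Richardson extrapolation, gives

$$1=\tilde\psi(0)=\sum_{j=0}^{N-1}\nu_j\tilde\psi(2^j),\qquad\nu_j=\prod_{0\le j'<N,\ j'\ne j}(1-2^{j-j'})^{-1}.$$

Because $\prod_{s\ge1}(1-2^{-s})^{-1}<3.5$, we have $|\nu_j|\le3.5\prod_{s=1}^j(2^s-1)^{-1}$. It follows that $\sum_j(j+1)^2\nu_j^2<75$.

Choose $\xi^{(0)}_{ji}=\epsilon'/(j+1)$ with $\epsilon'>0$. Then

$$\|X^{(0)}\|_F^2\le 2N\epsilon'^2\cdot\frac{\pi^2}6,\qquad \sum_{i,j}(j+1)\nu_j\operatorname{Re}\xi^{(k)}_{ji}=N\epsilon'.$$

The numbers $\operatorname{Re}\xi^{(k)}_{ji}$ are distinct entries of $X^{(k)}$ in our orthonormal coordinates. By the Cauchy–Schwarz inequality,

$$\|X^{(k)}\|_F^2\ge\frac{N\epsilon'^2}{75}\ge\frac{\|X^{(0)}\|_F^2}{25\pi^2}\ge\frac{\|X^{(0)}\|_F^2}{256}.$$

Scaling $\epsilon'$ so that $\|X^{(0)}\|_F=\epsilon$ completes the proof. □

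### Proof of Theorem 4

*Proof* **Part I: the game.** Choose $n\ge3$ with $\tan(\pi/n)<\gamma$. For $\omega\in[0,\pi]$ let

$$\chi_\omega(\zeta)=\big(1-\gamma^{-1}\tan(\omega/n)\,\zeta\big)^n,\qquad\alpha(\omega)=\alpha_0\cos^n(\omega/n).$$

These polynomials have no zeros in the closed disc. For large $\alpha_0$, Lemma 2 gives an analytic family $M(\omega)\ge6I$. The choice is made so that

$$w(\omega):=\alpha(\omega)\chi_\omega(\gamma\mathrm i)=\alpha_0e^{-\mathrm i\omega}.\tag{13}$$

The Hessian of $V$ in $(z,\omega)$ has diagonal blocks $2M$ and $z^\top M''z+2c$, and off-diagonal block $2M'z$. It is positive definite on $[-1,1]^{n+1}\times[0,\pi]$ for large $c$. Since $(z,\omega)$ is linear in $\mu$, the function $V$ is convex.

The only terms of (8) that an agent can influence are $u^2+2x^\top M(\omega)z$. Against a given flow, its total cost is a constant plus

$$\sum_t\gamma^t\,\mathbb E[u_t^2+2u_tq_t],\qquad q_t=\sum_{j=1}^{n+1}\gamma^j(M(\omega)z_{t+j})_j .$$

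Its unique best response is $u_t=\operatorname{clip}(-q_t)$, at every individual state. The equilibrium conditions are thus the optimality conditions for minimizing the strictly convex function $\sum_t\gamma^t(u_t^2+z_t^\top M(\omega)z_t)$ over $[-1,1]^{\mathbb N}$. The minimizer exists, is unique, and depends continuously on $(z_0,\omega)$. Its first coordinate defines $\phi^*$. By uniqueness, $\phi^*$ generates the whole minimizer.

Let $\phi^{\rm lin}(\mu)=-\sum_{j=1}^n\chi_{\omega,j}(z)_j$. Along the flow of any policy $\phi$, put $e_t=(\phi-\phi^{\rm lin})(\mu_t)$. Then $z_{t+1}=F_\omega z_t+B_0e_t$, where $B_0$ is the first basis vector and $F_\omega$ is a stable companion matrix. By compactness, $\sum_t\|F_\omega^t\|\le c_1$ uniformly in $\omega$. By (11), the residual is

$$g(\mu_t)=-(u_t+q_t)=-\alpha(\omega)\sum_{j=0}^n\gamma^j\chi_{\omega,j}\,e_{t+j}.\tag{14}$$

Whenever best responses along the flow are not clipped, the exploitability is $\sum_t\gamma^tg(\mu_t)^2$.

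**Part II: clipped first-order methods.** Let $\Omega$ be the set of $\mu$ whose mean $z$ is reachable from $0$ under $z\mapsto F_\omega z+B_0e$ with inputs $|e|\le\delta$. Choose $\delta\le1/4$ so small that $|\phi^{\rm lin}|\le1/2$ on $\Omega$, and that (14) is at most $1/4$ in modulus when all $|e_t|\le\delta$.

From any point of $\Omega$, the flow of $\phi^{\rm lin}$ stays in $\Omega$ and has zero residual. Hence $\phi^*=\phi^{\rm lin}$ on $\Omega$. Any policy within $\delta$ of $\phi^*$ leaves $\Omega$ invariant and takes values in $[-3/4,3/4]$ there. On $\Omega$, clipping therefore affects neither such a policy nor its best response.

Suppose that such a policy has error $\operatorname{Re}(\xi(\omega)y)$ on $\Omega$. Since $y_t=\mathrm i^ty_0$, equations (13) and (14) show that its residual on $\Omega$ is $-\operatorname{Re}(w(\omega)\xi(\omega)y)$. By induction, there is $\psi_k\in\mathcal P_k$, independent of $\omega$, such that

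$$\phi^{(k)}-\phi^*=\epsilon\operatorname{Re}\big(\psi_k(w)y\big),\qquad g^{(k)}=-\epsilon\operatorname{Re}\big(w\psi_k(w)y\big)\qquad\text{on }\Omega.\tag{15}$$

For $\xi\in\mathbb C$, the average of $\operatorname{Re}(\xi\mathrm i^ty)^2$ over $y\in\{s,\mathrm is\}$ is $|\xi|^2s^2/2$. Consequently,

$$\mathcal E_s(\phi^{(k)})=\frac{\alpha_0^2\epsilon^2s^2}{2(1-\gamma)}\cdot\frac1\pi\int_0^\pi|\psi_k(\alpha_0e^{-\mathrm i\omega})|^2\,d\omega.\tag{16}$$

Since $\psi_k$ is real, the last factor is the mean of $|\psi_k|^2$ over a full circle. By Parseval's identity it is at least $|\psi_k(0)|^2=1$, and it equals one for $k=0$. This proves the first statement.

**Part III: pointwise rules.** Every iterate depends on $\mu$ only through $(z,\omega,y)$. For small $z$ the flow of $\phi^{\rm lin}$ is feasible, so $\phi^*=\phi^{\rm lin}$ there. We claim that, for each $\omega$, both formulas in (15) hold near $(z,y)=0$ up to $o(\|z\|+|y|)$, with some $\psi_k\in\mathcal P_k$ independent of $\omega$.

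The first formula holds for $k=0$. It implies the second, because (14) involves only $n$ further steps, each of size $O(\|z\|+|y|)$. Let $a_j$ and $a_j'$ be the partial derivatives of $G_k$ at $0$ with respect to $\phi^{(j)}$ and $g^{(j)}$. Differentiating $G_k(u,\dots,u,0,\dots,0)=u$ gives $\sum_ja_j=1$. The first formula then holds at round $k+1$ with

$$\psi_{k+1}(w)=\sum_{j\le k}(a_j-a_j'w)\psi_j(w)\in\mathcal P_{k+1}.$$

This proves the claim.

Fix $k$ and $\omega$, and start from $z_0=0$ and $|y_0|=s$. Near the origin, $|e_t|\le c_2s+\|z_t\|/(2c_1)$ for a constant $c_2$. For small $s$, induction on $t$ then gives $\|z_t\|\le2c_1c_2s$ for all $t$. Thus best responses are not clipped, and the second formula in (15) holds along the flow up to $o(s)$, uniformly in $t$. By Fatou's lemma,

$$\liminf_{s\downarrow0}\frac{\mathcal E_s(\phi^{(k)})}{s^2}\ge\frac{\alpha_0^2\epsilon^2}{2(1-\gamma)}\cdot\frac1\pi\int_0^\pi|\psi_k(\alpha_0e^{-\mathrm i\omega})|^2\,d\omega\ge\frac{\alpha_0^2\epsilon^2}{2(1-\gamma)}.$$

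By (16), the right side equals $\mathcal E_s(\phi^{(0)})/s^2$. This proves the second statement. □
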